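# A Short Proof of the Discretization Error Bound for Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive the stability estimate of Caponnetto, Carmeli, De Vito, Rosasco and Toigo for Tikhonov regularization, with the same constants and the full range of exponents, from the normal equations, the expansion of one square and the arithmetic-geometric mean inequality.

## 1. Introduction

This note concerns the error made when a linear inverse problem is discretized and then solved by Tikhonov regularization.

Let $A:\mathcal H\to\mathcal K$ and $B:\mathcal H\to\mathcal Z$ be bounded operators between Hilbert spaces, and suppose that the problem $Af=g$ is accessible only through a discrete or noisy version $Bf=h$. For $\lambda>0$, let $f_0^\lambda$ and $f^\lambda$ be the respective minimizers of

$$\|Af-g\|^2+\lambda\|f\|^2\qquad\text{and}\qquad\|Bf-h\|^2+\lambda\|f\|^2. \tag{1}$$

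Equivalently, they are the solutions of the normal equations

$$(A^*A+\lambda)f_0^\lambda=A^*g,\qquad (B^*B+\lambda)f^\lambda=B^*h. \tag{2}$$

The main result of Caponnetto et al. (2004), their Proposition 1, bounds $f^\lambda-f_0^\lambda$ in terms of $\|B^*B-A^*A\|$ and $\|B^*h-A^*g\|$. These quantities make sense even when $\mathcal K$ and $\mathcal Z$ are unrelated, so the bound covers both quadrature and random sampling.

The original proof solves Equations (2) and compares the two solution operators. We work with the equations themselves. The resolvent identity, the polar decomposition and all spectral theory for $B$ then become unnecessary.

Section 2 contains the proof, a comparison with earlier arguments and the resulting error bounds. Section 3, which is not needed for the main proof, shows that the same argument applies under convex constraints, where linear solution formulas are no longer available.

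## 2. Main results

Hilbert spaces may be real or complex, and $\|\cdot\|$ stands for the norm of a vector or the uniform norm of an operator. We write $T=A^*A$ and

$$C_a=a^a(1-a)^{1-a}\quad(0<a<1),\qquad C_0=C_1=1.$$

The powers $T^a$ are defined by the continuous functional calculus, with $T^0=I$. This calculus preserves order. In particular, if $\varphi,\psi$ are continuous and $0\le\varphi\le\psi$ on $[0,\infty)$, then $\|\varphi(T)v\|\le\|\psi(T)v\|$ for all $v\in\mathcal H$, because $(\psi^2-\varphi^2)(T)\ge0$.

**Proposition 1 (Caponnetto et al., 2004)** *Let $A:\mathcal H\to\mathcal K$ and $B:\mathcal H\to\mathcal Z$ be bounded operators, $g\in\mathcal K$, $h\in\mathcal Z$ and $\lambda>0$. For every $a\in[0,1]$, the solutions of Equations (2) satisfy*

$$\left\|(A^*A)^a(f^\lambda-f_0^\lambda)\right\|\le\frac{C_a}{\lambda^{1-a}}\left(\frac{\|h\|}{2\sqrt\lambda}\,\|B^*B-A^*A\|+\|B^*h-A^*g\|\right). \tag{3}$$

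**Proof** For all $t\ge0$ we have

$$t^a\le C_a\lambda^{a-1}(t+\lambda). \tag{4}$$

This is obvious for $a=0,1$, and otherwise it is the weighted arithmetic-geometric mean inequality $(t/a)^a(\lambda/(1-a))^{1-a}\le t+\lambda$. By (4) and then (2),

$$
\begin{aligned}
\|T^a(f^\lambda-f_0^\lambda)\|&\le C_a\lambda^{a-1}\,\|(T+\lambda)(f^\lambda-f_0^\lambda)\|\\
&=C_a\lambda^{a-1}\,\|(T-B^*B)f^\lambda+B^*h-A^*g\|.
\end{aligned} \tag{5}
$$

Since $B^*(h-Bf^\lambda)=\lambda f^\lambda$,

$$0\le\|h-2Bf^\lambda\|^2=\|h\|^2-4\operatorname{Re}\langle B^*(h-Bf^\lambda),f^\lambda\rangle=\|h\|^2-4\lambda\|f^\lambda\|^2. \tag{6}$$

Hence $\|f^\lambda\|\le\|h\|/(2\sqrt\lambda)$, and the triangle inequality in (5) gives (3). ■

The closest earlier argument is that of Caponnetto et al. (2004), whose analysis is continued in De Vito et al. (2005, 2006). It splits the error into two terms and rewrites one by the resolvent identity. It bounds $T^a(T+\lambda)^{-1}$ by maximizing a function through differentiation. It then applies that spectral bound a second time, to $B^*B$, and combines it with the polar decomposition of $B$ to control $(B^*B+\lambda)^{-1}B^*$. Above, these three stages are replaced by a subtraction, by (4) and by the square (6). The functional calculus is applied once, to the operator whose powers occur in the statement.

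The ingredients are not new individually. The identity used in (5), with the two problems interchanged, is the error representation used for regularized least squares by Smale and Zhou (2007); see also Lin et al. (2017). The bound $\|h\|/(2\sqrt\lambda)$ is classical and is usually obtained from singular values or the spectral theorem, as in Kirsch (1996). The familiar elementary alternative compares the values of the Tikhonov functional at $f^\lambda$ and at $0$. It gives only $\|h\|/\sqrt\lambda$, which would double the first term of (3). Equation (6), an instance of the standard device of testing an equation against its own solution, is just as short and keeps the constant. Our contribution is the combination of these steps into a proof of the full estimate, and we know of no shorter one.

**Remark 2** *The applications in Caponnetto et al. (2004) use only $a=0$ and $a=\frac12$, where $\|T^av\|$ equals $\|v\|$ and $\|Av\|$. In these cases, and for $a=1$, no spectral theory is needed at all. Indeed,*

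$$\|(T+\lambda)v\|^2=\|Tv\|^2+2\lambda\|Av\|^2+\lambda^2\|v\|^2=\|(T-\lambda)v\|^2+4\lambda\|Av\|^2,$$

*so $\|(T+\lambda)v\|$ dominates each of $\lambda\|v\|$, $2\sqrt\lambda\|Av\|$ and $\|Tv\|$. This is the inequality in (5).*

For completeness we deduce the error bounds and the convergence statement which form Corollary 5 of that paper. Let $P$ be the orthogonal projection onto $\overline{\operatorname{Im}A}$ and $A^\dagger$ the Moore-Penrose inverse of $A$.

**Definition 3** *Fix $A$, $g$ and $M>0$. For $\delta=(\delta_1,\delta_2)\in\mathbb R_+^2$, the class $\mathcal U_\delta$ consists of the triples $(\mathcal Z,h,B)$ with*

$$\|h\|\le M,\qquad\|B^*h-A^*g\|\le\delta_1,\qquad\|B^*B-A^*A\|\le\delta_2.$$

**Corollary 4** *Let $(\mathcal Z,h,B)\in\mathcal U_\delta$ and $\lambda>0$.*

1. *The residuals satisfy*
$$\Big|\,\|Af^\lambda-Pg\|-\|Af_0^\lambda-Pg\|\,\Big|\le\frac{\delta_1}{2\sqrt\lambda}+\frac{M\delta_2}{4\lambda}.$$

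2. *If $g\in\operatorname{dom}A^\dagger$, the reconstruction errors satisfy*
$$\Big|\,\|f^\lambda-A^\dagger g\|-\|f_0^\lambda-A^\dagger g\|\,\Big|\le\frac{\delta_1}{\lambda}+\frac{M\delta_2}{2\lambda^{3/2}}.$$

3. *Let $g\in\operatorname{dom}A^\dagger$, and choose $\lambda=\lambda(\delta;\mathcal Z,h,B)$ so that $\lambda$, $\delta_1/\lambda$ and $\delta_2^{2/3}/\lambda$ tend to $0$ uniformly on $\mathcal U_\delta$ as $\delta\to0$. Then $\sup_{\mathcal U_\delta}\|f^\lambda-A^\dagger g\|\to0$.*

**Proof** The first two items follow from the triangle inequality and (3), with $a=\frac12$ and $a=0$ respectively.

By item 2, the third reduces to the classical fact that $f_0^\lambda\to f^\dagger:=A^\dagger g$ as $\lambda\to0$. To see this, note that $A^*g=Tf^\dagger$. Writing $f^\dagger=(f^\dagger-Tw)+Tw$ for an arbitrary $w\in\mathcal H$, we get

$$\|f^\dagger-f_0^\lambda\|=\|\lambda(T+\lambda)^{-1}f^\dagger\|\le\|f^\dagger-Tw\|+\lambda\|w\|.$$

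Let $\lambda\to0$, and then use $f^\dagger\in(\operatorname{Ker}A)^\perp=\overline{\operatorname{Im}T}$. ■

The next remark bears on the question of tightness raised in Remark 7 of Caponnetto et al. (2004).

**Remark 5** *Neither of the two coefficients in (3) can be lowered, for any $a$ and $\lambda$. Take one-dimensional spaces, real data, $B=\sqrt\lambda$ and $A=\sqrt t$ with $0<t\ne\lambda$. Put $d=Bh-Ag$. Then $f^\lambda=h/(2\sqrt\lambda)$, the square in (6) vanishes, and*

$$T^a(f^\lambda-f_0^\lambda)=\frac{t^a}{t+\lambda}\left(\frac{h}{2\sqrt\lambda}(t-\lambda)+d\right).$$

*The factor $t^a/(t+\lambda)$ tends to $C_a\lambda^{a-1}$ as $t\to a\lambda/(1-a)$, or as $t\to\infty$ if $a=1$. The choices $(h,d)=(1,0)$ and $(h,d)=(0,1)$ prove the claim.*

*The situation is different for a fixed problem with $g\in\operatorname{dom}A^\dagger$. Interchange the two problems in (5), as in Smale and Zhou (2007), and take $a=0$. Since $\|f_0^\lambda\|=\|(T+\lambda)^{-1}TA^\dagger g\|\le\|A^\dagger g\|$, we obtain*

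$$\sup_{\mathcal U_\delta}\|f^\lambda-f_0^\lambda\|\le\frac{\delta_1+\|A^\dagger g\|\,\delta_2}{\lambda}.$$

*Thus the power $\lambda^{-3/2}$ is necessary in a bound uniform over all problems, but not for a single such problem as $\lambda\to0$.*

## 3. Discretization with constraints

In computations the unknown is often restricted to a closed convex set, such as a ball or the nonnegative elements of a finite element space. The minimizers then depend nonlinearly on the data in general, so the resolvent argument does not apply. The proof of Proposition 1 needs only small changes.

**Proposition 6** *Let $\mathcal C\subset\mathcal H$ be closed and convex with $0\in\mathcal C$, and let $f_0^\lambda$ and $f^\lambda$ now be the minimizers of the functionals (1) over $\mathcal C$. Then (3) holds for every $a\in[0,\frac12]$.*

**Proof** The functionals are continuous and strongly convex, so the minimizers exist and are unique. For all $v\in\mathcal C$ they satisfy the first order conditions

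$$\operatorname{Re}\langle(T+\lambda)f_0^\lambda-A^*g,\;f_0^\lambda-v\rangle\le0, \tag{7}$$

$$\operatorname{Re}\langle(B^*B+\lambda)f^\lambda-B^*h,\;f^\lambda-v\rangle\le0. \tag{8}$$

Taking $v=0$ in (8) shows that (6) holds with its last equality replaced by $\le$. Hence again $\|f^\lambda\|\le\|h\|/(2\sqrt\lambda)$.

Put $e=f^\lambda-f_0^\lambda$ and $r=(T-B^*B)f^\lambda+B^*h-A^*g$. We may assume $e\neq0$, and we set $t=\langle Te,e\rangle/\|e\|^2$. Adding (7) with $v=f^\lambda$ to (8) with $v=f_0^\lambda$ gives

$$(t+\lambda)\|e\|^2=\langle(T+\lambda)e,e\rangle\le\operatorname{Re}\langle r,e\rangle\le\|r\|\,\|e\|.$$

Since $s\mapsto s^{2a}$ is concave, Jensen's inequality for the spectral measure of $T$ at $e/\|e\|$ yields $\|T^ae\|\le t^a\|e\|$. By (4),

$$\|T^ae\|\le C_a\lambda^{a-1}(t+\lambda)\|e\|\le C_a\lambda^{a-1}\|r\|,$$

and the triangle inequality gives (3). ■

Adding two variational inequalities is the classical stability argument of Lions and Stampacchia (1967). Tikhonov regularization on convex sets is studied by Neubauer (1988), and error estimates for variational inequalities with perturbed operator and data are given by Banz et al. (2024).

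**Remark 7** *Under constraints the restriction $a\le\frac12$ is necessary. In $\mathbb R^2$ take $\lambda=1$, $A=B=\operatorname{diag}(1,N)$ with $N\ge1$, $g=0$ and $h=(1,0)$. Let $\mathcal C$ be the line spanned by $u=(1,1/N)$. Then $f_0^\lambda=0$ and $f^\lambda=u/(3+N^{-2})$. The right side of (3) equals $C_a$, while the left side is at least $N^{2a-1}/4$, which is unbounded in $N$ if $a>\frac12$.*
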